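\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{paralist}
\usepackage{parskip}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title[Schelling segregation with many types]{Unperturbed Schelling segregation with many types:\\ a staircase of thresholds and the limiting tessellation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We analyse the open, unperturbed Schelling model with any number $q\ge 2$ of initially equally likely types, on a torus of dimension $d\geq 2$. An unhappy agent is replaced by one whose type is chosen uniformly from those that would be happy in its place. We use the staged dynamics of Barmpalias, Elwes and Lewis-Pye, and their limit of large neighbourhoods in much larger tori. For a common intolerance $\tau$ we determine the outcome at all but finitely many values. The system is almost static for $\tau<1/(2q)$ and for $\tau>(q+1)/(2q)$. If $1/(2q)<\tau<1/q$ and $1/(2\tau)$ is not an integer, a typical final neighbourhood contains exactly $\lfloor 1/(2\tau)\rfloor$ types. If $1/q<\tau<(q+1)/(2q)$ it contains just one. In the non-static phases the final configuration, rescaled by a length exponential in the neighbourhood size, converges to an explicit random tessellation. For two types this is a randomly coloured Poisson--Voronoi tessellation, for the norm given by a floating body of the cube. We also settle the case of unequal, non-critical intolerances below $1/q$.
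\end{abstract}
\maketitle

\section{Introduction}
Schelling \cite{Sch} observed that mild individual preferences can sort a population far more thoroughly than anybody in it requires. In his models agents live on a grid, and an agent is happy if at least a proportion $\tau$ of its neighbourhood shares its type. Unhappy agents move. Starting from a random mixture, the grid breaks up into large regions from which one type has disappeared.

The early rigorous work, following Young \cite{Yo}, added noise to the dynamics. The \emph{unperturbed} process was first analysed on a ring, by Brandt, Immorlica, Kamath and Kleinberg \cite{BIKK} and then by Barmpalias, Elwes and Lewis-Pye \cite{BEL1,BEL2}. The first of these papers asked for an understanding of the patterns that the model produces in two dimensions.

Barmpalias, Elwes and Lewis-Pye \cite{BEL3} took up this problem in two and three dimensions, for an open system in which each of two types has its own intolerance. Among other things, they proved that almost nothing changes if both intolerances are below $1/4$ or both are above $3/4$. They also proved that the more tolerant type takes over if the two intolerances are far enough apart and the larger lies between $0.365\ldots$ and $1/2$ (between $0.389\ldots$ and $1/2$ in three dimensions). Their results leave out equal intolerances between $1/4$ and $3/4$, where neither type can win and a pattern has to form.

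For equal intolerances in the plane, with agents moving at the rings of Poisson clocks, Immorlica, Kleinberg, Lucier and Zadimoghaddam \cite{IKLZ} showed that the segregated regions have exponentially large expected size when $\tau$ is slightly below $1/2$. Omidvar and Franceschetti \cite{OF1,OF2,OF3} obtained exponentially large regions with high probability for $0.433<\tau<1/2$, weaker statements down to $0.344$, and a shape theorem for the growth from a single seed. Holden and Sheffield \cite{HS} studied a plurality rule with any number of types. They found the scaling limit of its early evolution in every dimension, and that of its final configuration for two types in one dimension.

\subsection{{\bf Our contribution}}
Two questions are left open by this work. What is the final pattern in dimension two or more? And what does segregation amount to when there are more than two groups, so that a neighbourhood can lose some of its groups and keep others? We answer both, for the dynamics of \cite{BEL3} extended to $q$ types, in every dimension $d\geq2$ and away from critical values of the intolerances.

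Suppose that the types share an intolerance $\tau<1/q$. Then a neighbourhood has room for all $q$ types, and almost everybody is happy at the start. We show that neighbourhoods nevertheless lose types, one after another, until each remaining type has more than \emph{twice} the share it asks for. The number of survivors is $\min\{q,\lfloor 1/(2\tau)\rfloor\}$. So there is a staircase of partially segregated phases, with thresholds at the points $1/(2k)$, which cannot be seen with two types. As $\tau$ rises to $1/q$ the staircase descends only as far as $\lfloor q/2\rfloor$. When $\tau$ passes $1/q$ the number of survivors is one. Table \ref{tab} gives an example.

\begin{table}[ht]
\begin{tabular}{lcccccc}
\hline\hline\\[-2ex]
$\tau$ & $(0,\frac1{12})$ & $(\frac1{12},\frac1{10})$ & $(\frac1{10},\frac18)$ & $(\frac18,\frac16)$ & $(\frac16,\frac7{12})$ & $(\frac7{12},1)$\\[1ex]
types & 6 (static) & 5 & 4 & 3 & 1 & 6 (static)\\[0.5ex]
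\hline\hline
\end{tabular}
\vspace{0.3cm}
\caption{The number of types in a typical final neighbourhood, for $q=6$ and any $d\geq 2$.}\label{tab}
\end{table}

We also determine \emph{which} types survive \emph{where}. The final configuration converges to a random tessellation built from Poisson processes by iterating the Voronoi construction. To our knowledge this is the first scaling limit for the final configuration of a Schelling model in dimension above one, even for two types.

\subsection{{\bf Related growth models}}
The spread of a single segregated region is an instance of \emph{threshold growth}, whose limit shapes were identified by Gravner and Griffeath \cite{GG1}. In \cite{GG2} they obtained Poisson--Voronoi limits for planar voting automata with a growing number of colours. That is the closest precedent for our scaling limit. In their limit each place is decided by the first wave to reach it. In ours several waves may pass over the same place, and each changes the speed of those that follow.

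Bohman \cite{Bo} proved that deterministic planar threshold growth with box neighbourhoods, started from a finite set, either stops or fills the plane. Our Lemma \ref{confine} is a counterpart for large neighbourhoods in a noisy medium of any dimension. The edge counting in its proof is in the spirit of \cite{Bo} and of Morris \cite{Mo}. Falgas-Ravry and Sarkar \cite{FS} showed, for bootstrap percolation on planar random geometric graphs, that a half-space computation decides whether a large outbreak spreads, because rare obstacles are bypassed. The same computation lies behind our thresholds.

\subsection{{\bf The model}}
Fix $d\ge2$, $q\geq 2$ and intolerances $\tau_1,\dots,\tau_q\in(0,1)$. These data form a \emph{scenario}. The \emph{nodes} are the points of $(\Z/n\Z)^d$. Each has a type in $[q]=\{1,\dots,q\}$, and the initial types are independent and uniform. The neighbourhood $\Nb(u)$ consists of the $N=(2w+1)^d$ nodes $v$ with $\|u-v\|_\infty\le w$. For a set $X$ of nodes put
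\[ \deg_X(u)=|\Nb(u)\cap(X\cup\{u\})|. \]
Type $i$ is \emph{viable} at $u$ if $\deg_X(u)\geq\tau_iN$, where $X$ is the current set of nodes of type $i$. A node is \emph{happy} if its own type is viable there. It is \emph{hopeful} if it is unhappy and some other type is viable there.

At stage $s+1$, each node that was hopeful at the end of stage $s$ has one turn. The order of the turns may be fixed arbitrarily, and plays no role in the proofs. When the turn of $u$ comes, call a type \emph{eligible} if it was viable at $u$ at the end of stage $s$ and is also viable at $u$ now. If $u$ is unhappy and some type is eligible, then $u$ receives a uniformly chosen eligible type. For $q=2$ this is the model of \cite{BEL3}.

Consider the number of neighbouring pairs of equal type, minus $N$ times the sum of the intolerances of all nodes. Every change increases this quantity, so the process reaches a \emph{final configuration}.

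\subsubsection{Behaviours of the model}
As in \cite{BEL3}, ``for $0\ll w\ll n$'' means for all large $w$ and all $n$ that are large in terms of $w$.

\begin{defin}[Behaviours]
Let $u$ be a uniformly chosen node.
\begin{enumerate}[(i)]
\item A scenario is \emph{static almost everywhere} if, for each $\delta>0$ and for $0\ll w\ll n$, the type of $u$ never changes with probability at least $1-\delta$.
\item It has \emph{diversity} $k$ if, for each $\delta>0$ and for $0\ll w\ll n$, the following has probability at least $1-\delta$: in the final configuration exactly $k$ types occur in $\Nb(u)$, each in a proportion within $\delta$ of $1/k$.
\end{enumerate}
The types that occur in $\Nb(u)$ in the final configuration are the \emph{survivors} at $u$.
\end{defin}

\subsubsection{Main theorems}

\begin{thm}[A common intolerance]\label{common}
Let $d,q\geq2$ and $\tau_1=\dots=\tau_q=\tau$.
\begin{enumerate}[(a)]
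\item If $\tau<\frac1{2q}$, the scenario is static almost everywhere.
\item If $\frac1{2q}<\tau<\frac1q$ and $\frac1{2\tau}$ is not an integer, it has diversity $\lfloor\frac1{2\tau}\rfloor$.
\item If $\frac1q<\tau<\frac{q+1}{2q}$, it has diversity $1$.
\item If $\tau>\frac{q+1}{2q}$, it is static almost everywhere.
\end{enumerate}
\end{thm}

Clauses (a) and (b) are special cases of the next theorem.

\begin{thm}[Intolerances below $1/q$]\label{general}
Let $d,q\geq 2$ and $\tau_1\le\dots\le\tau_q<1/q$. Let $m$ be the largest $k\leq q$ with $2k\tau_k<1$.
\begin{enumerate}[(a)]
\item If $m=q$, the scenario is static almost everywhere.
\item If $m<q$ and $2(m+1)\tau_{m+1}\neq1$, it has diversity $m$. With probability tending to $1$, the survivors at a uniformly chosen node include every $i$ with $\tau_i<\tau_{m+1}$ and no $i$ with $\tau_i>\tau_{m+1}$.
\end{enumerate}
\end{thm}

For $q=2$, clause (b) replaces the constants $0.365\ldots$ and $0.389\ldots$ of \cite{BEL3} by $1/4$, and needs no minimum gap between the intolerances. In the setting of clause (b) we shall always write $\tau=\tau_{m+1}$, and divide the types into the \emph{tolerant}, \emph{marginal} and \emph{intolerant} ones:
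\[ \cT=\{i:\tau_i<\tau\},\qquad \cM=\{i:\tau_i=\tau\},\qquad \cI=\{i:\tau_i>\tau\}. \]
A typical neighbourhood loses $r=|\cT|+|\cM|-m$ marginal types, where $1\le r\le|\cM|$. It remains to say which ones.

\subsubsection{The limiting tessellation}
Let $Z$ be uniform on $[-1,1]^d$ and let $\frac12<\lambda<1$. For $\nu\ne0$ define $h_\lambda(\nu)>0$ by $\PP(Z\cdot\nu\le h_\lambda(\nu))=\lambda$, and put
\[ W(\lambda)=\{v\in\R^d:\ v\cdot\nu\le h_\lambda(\nu)\text{ for all }\nu\neq 0\}. \]
This is a \emph{floating body} of the cube: the part that remains when all caps of relative volume $1-\lambda$ are cut off. It is a symmetric convex body. If $\lambda'<\lambda$ then $W(\lambda')$ lies in the interior of $W(\lambda)$, and these smaller bodies exhaust that interior.

\begin{defin}[Iterated Voronoi tessellation]\label{tess}
Take a finite set $\cM$, an integer $1\leq r\le|\cM|$, and numbers $1>\lambda_1>\dots>\lambda_r>\frac12$. Let $\|\cdot\|_\ell$ be the norm with unit ball $W(\lambda_\ell)$, and let $(\Pi_i)_{i\in\cM}$ be independent Poisson processes of unit intensity in $\R^d$. Put $\sigma_0(x)=0$ and $J_0(x)=\{i:x\in\Pi_i\}$. For $\ell=1,\dots,r$ and $t\geq\sigma_{\ell-1}(x)$ define
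\begin{gather*}
D_\ell(x,t)=\{y:\ \sigma_{\ell-1}(y)+\|x-y\|_\ell\le t\},\qquad J_\ell(x,t)=\bigcup_{y\in D_\ell(x,t)}J_{\ell-1}(y),\\
\sigma_\ell(x)=\min\{t:\ |J_\ell(x,t)|\geq\ell\},\qquad J_\ell(x)=J_\ell(x,\sigma_\ell(x)).
\end{gather*}
\end{defin}

A wave of colour $i$ starts from each point of $\Pi_i$, and it travels at unit speed for $\|\cdot\|_\ell$ over ground that $\ell-1$ other colours have already crossed. Then $\sigma_\ell(x)$ is the time at which the $\ell$th colour reaches $x$, and $J_\ell(x)$ is the set of colours that have arrived by then. In particular $J_1$ is a Poisson--Voronoi tessellation with independently coloured cells. We shall prove that, for each $x$, almost surely $|J_\ell(x)|=\ell$.

\begin{thm}[Scaling limit]\label{limit}
Consider either of the following cases.
\begin{enumerate}[(a)]
\item The hypotheses of Theorem \ref{general} (b) hold. Take $\cM$ and $r$ as above, $\lambda_\ell=(m+r+1-\ell)\tau$, and $S(x)=\cT\cup(\cM\setminus J_r(x))$.
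\item The hypotheses of Theorem \ref{common} (c) hold. Take $\cM=[q]$, $r=1$, $\lambda_1=(1-\tau)q/(q-1)$, and $S(x)=J_1(x)$.
\end{enumerate}
There are lengths $L=L(w)=e^{\Theta(N)}$ with the following property. If $w\to\infty$ and $n/L\to\infty$, the models can be coupled with the tessellation so that for each $x\in\R^d$, with probability tending to $1$, the set of survivors at $\lfloor Lx\rfloor$ is $S(x)$, and each survivor occurs in proportion $1/|S(x)|+o(1)$.
\end{thm}

Taking $x=0$, with the origin placed at the chosen node, gives Theorems \ref{general} (b) and \ref{common} (c). We make no claim about the critical values excluded above, about unequal intolerances that are not all below $1/q$, or about dynamics driven by Poisson clocks.

\subsection{{\bf Further notation and terminology}}
We write $B(z,\rho)$ for the closed Euclidean ball and $Q(z,\rho)$ for the closed $\ell_\infty$ ball. Distances are measured in $\ell_\infty$ unless we say otherwise. Only a part of the torus near the origin will matter, and we regard it as a subset of $\Z^d\subset\R^d$. The letters $c$ and $C$ denote positive constants that do not depend on $w$ or $n$, and may change from line to line. Statements about the discrete model are made for large $w$, and error terms $o(\cdot)$ are uniform in the nodes and sets concerned. A \emph{moment} is any point of the process, including points between two turns of a stage.

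We use the fact, due to Meyer and Reisner \cite{MR} and to K.~Ball, that $h_\lambda$ is convex, so that
\begin{equation}\label{support}
\max_{v\in W(\lambda)}v\cdot\nu=h_\lambda(\nu).
\end{equation}
It follows from Busemann's theorem \cite{Bu} that $|\xi|/\vol_d(K\cap\xi^\perp)$ is a norm in $\xi$ for any symmetric convex body $K\subset\R^{d+1}$. Indeed, for $K=[-1,1]^{d+1}$ and $\xi=(\nu,1)$ this norm is a constant multiple of $1/\PP(|Z\cdot\nu|\le1)$. Hence the set $\{h_\lambda\le1\}=\{\nu:\PP(|Z\cdot\nu|\le1)\geq2\lambda-1\}$ is convex.

\subsection{{\bf Overview of the proof}}
Suppose that $k$ types are evenly mixed, and that type $i$ is removed from a half-space. A node of type $i$ on the boundary then sees a proportion $1/(2k)$ of its own type. If $2k\tau>1$ it leaves, and the boundary advances by $w\,h_{k\tau}(\nu)$ per stage in the normal direction $\nu$. Behind it, $k-1$ types are evenly mixed. So the next wave is slower, and waves stop altogether when $m$ types remain. There are three obstacles to turning this into a proof.

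\begin{enumerate}
\item Two waves that travel together remove two types at once, and could leave fewer than $m$. We must show that such ties occupy no volume, although each wave has been refracted by the others. The point is that a slow wave cannot overtake a fast one, so the history of a place involves only the colours that have already reached it. Conditionally on those colours, the remaining colours compete independently to be next. This is proved in Section \ref{sec:ties}.
\item The waves start from exponentially rare \emph{nuclei}, which we cannot describe explicitly. Smaller disturbances are far more common. We must show that a disturbance which does not start a full wave stays put, and does not send out a thin finger or a porous front. This is Lemma \ref{confine}.
\item With three or more types, the removal of one type strengthens all the others, and no single comparison process describes the system. We use two comparisons that feed each other. Where many types are known to be \emph{secure}, a wave moves at least at a certain speed (Lemma \ref{clear}). Where many types are known to be \emph{absent}, it moves at most at that speed (Lemma \ref{hold}).
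\end{enumerate}

Section \ref{sec:below} proves Theorems \ref{general} and \ref{limit} (a). Section \ref{sec:above} adapts the argument to $\tau>1/q$. The proofs of three lemmas about the initial randomness are deferred to Section \ref{sec:defer}.

\section{The absence of ties in the tessellation}\label{sec:ties}
This section concerns only Definition \ref{tess}. Almost surely the sets $\Pi_i$ are nonempty, locally finite and disjoint, and we assume that they are.

\subsubsection*{Basic properties} For given $x$ and $\ell$ write $g(y)=\sigma_{\ell-1}(y)+\|x-y\|_\ell$. The following facts hold by induction on $\ell$.
\begin{itemize}
\item The function $g$ increases along every ray from $x$, at a rate bounded away from zero. For $\ell\geq2$ this is because $\sigma_{\ell-1}$ is $1$-Lipschitz for $\|\cdot\|_{\ell-1}$, and $\|\cdot\|_{\ell-1}\le(1-c)\|\cdot\|_\ell$. Hence $D_\ell(x,t)$ is compact, contains $x$, and is continuous in $(x,t)$ for the Hausdorff metric. It equals $\{x\}$ when $t=\sigma_{\ell-1}(x)$.
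\item We have $i\in J_\ell(x,t)$ exactly when $t\geq T_i(x):=\min\{g(y):i\in J_{\ell-1}(y)\}$. The functions $T_i$ are $1$-Lipschitz for $\|\cdot\|_\ell$, and so is $\sigma_\ell$, which is the $\ell$th smallest of them. The sets $\{x:i\in J_\ell(x)\}$ are nonempty and closed, and $J_\ell(x,t)=J_\ell(x)$ for $t$ slightly above $\sigma_\ell(x)$.
\end{itemize}

\subsubsection*{Flowers} We keep track of the region that has been inspected in order to find $J_\ell(x)$. Identify a pair $(y,\rho)$ with the $\|\cdot\|_1$-ball of centre $y$ and radius $\rho$. Put $\cF_1(x)=\{(x,\sigma_1(x))\}$, and for $\ell\geq2$ put
\[ \cF_\ell(x,t)=\bigcup_{y\in D_\ell(x,t)}\cF_{\ell-1}(y),\qquad \cF_\ell(x)=\cF_\ell(x,\sigma_\ell(x)). \]
These \emph{flowers} are compact subsets of $\R^d\times[0,\infty)$, and they depend continuously on their arguments. No open ball of a flower contains a Poisson point. By induction, $i\in J_\ell(x,t)$ exactly when some closed ball of $\cF_\ell(x,t)$ meets $\Pi_i$.

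For $J\subseteq\cM$, a superscript $J$ marks the objects built, with the same norms, from $(\Pi_j)_{j\in J}$ alone. Note that $D^J_\ell(x,t)$ and $\cF^J_\ell(x,t)$ still make sense for $\ell=|J|+1$.

\begin{lem}[Colours that have not arrived have no effect]\label{cavity}
If $\ell\geq1$ and $J_\ell(x)\subseteq J$, then $\sigma^J_\ell(x)=\sigma_\ell(x)$, $J^J_\ell(x)=J_\ell(x)$ and $\cF^J_\ell(x)=\cF_\ell(x)$.
\end{lem}
\begin{proof}
This is clear for $\ell=1$. Let $\ell\geq2$. Every $y\in D_\ell(x,\sigma_\ell(x))$ has $J_{\ell-1}(y)\subseteq J$, so by induction the two constructions agree at $y$ at level $\ell-1$. Thus $g=g^J$ on this set. Both functions increase strictly along rays from $x$, so $D^J_\ell(x,t)=D_\ell(x,t)$ for all $t\le\sigma_\ell(x)$. The lemma follows.
\end{proof}

\begin{defin}[Regular points]\label{regular}
Every point is $0$-regular. For $\ell\geq1$, a point $x$ is \emph{$\ell$-regular} if it is $(\ell-1)$-regular, $|J_\ell(x)|=\ell$, and for each $i\in J_\ell(x)$ and $t>\sigma_\ell(x)$ there is an $(\ell-1)$-regular $y\in D_\ell(x,t)$ with $i\in J_{\ell-1}(y)$.
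\end{defin}

The last condition says that the waves that reach $x$ do not rely on an earlier tie being broken in their favour.

\begin{prop}[No ties]\label{noties}
For $\ell\le r$, each fixed $x\in\R^d$ is almost surely $\ell$-regular. In particular, the $\ell$-regular points are almost surely dense.
\end{prop}
\begin{proof}
For $\ell=1$, the distances from $x$ to the sets $\Pi_i$ are independent and have no atoms, and we take $y$ to be the nearest Poisson point. Let $\ell\geq2$ and assume the result for $\ell-1$. Fix $J\subset\cM$ with $|J|=\ell-1$, and condition on $(\Pi_j)_{j\in J}$. For $t\geq t_0:=\sigma^J_{\ell-1}(x)$, let $F(t)$ be the union of the closed balls of $\cF^J_\ell(x,t)$, and $F^\circ(t)$ the union of its open balls.

The set $F(t)\setminus F^\circ(t)$ has measure zero. Indeed, apart from the countably many balls of radius zero, each of its points is on the boundary of an open ball contained in $F^\circ(t)$, and so is not a point of density. Also, for $t>t_0$, continuity gives $F^\circ(t)\subseteq\bigcup_{t'<t}F(t')$. The hitting times
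\[ H_i=\min\{t\ge t_0:\ \Pi_i\cap F(t)\ne\emptyset\},\qquad i\in\cM\setminus J, \]
are therefore independent and have no atoms in $(t_0,\infty)$. So almost surely:
\begin{enumerate}[(i)]
\item no two of the $H_i$ take the same value in $(t_0,\infty)$;
\item for rational $t>t_0$ and $i\notin J$, if $\Pi_i$ meets $F(t)$ then it meets $F^\circ(t)$.
\end{enumerate}

Suppose that (i) and (ii) hold, that the $(\ell-1)$-regular points are dense, and that $x$ is one of them, with $J_{\ell-1}(x)=J$. Almost surely this is the case for some $J$. Lemma \ref{cavity} gives $\sigma_{\ell-1}(x)=t_0$, and $\sigma_\ell(x)>t_0$ since $J_\ell(x,t_0)=J$. Put
\[ t^*=\inf\{g(y):\ y\text{ is $(\ell-1)$-regular and }J_{\ell-1}(y)\ne J\}\ \geq\ \sigma_\ell(x). \]
The open set $\{g<t^*\}$ has a dense subset on which $J_{\ell-1}=J$. By Lemma \ref{cavity} and continuity, $\sigma_{\ell-1}=\sigma^J_{\ell-1}$ and $\cF_{\ell-1}=\cF^J_{\ell-1}$ on its closure $\{g\le t^*\}$. Using monotonicity along rays again, we get
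\[ \cF_\ell(x,t)=\cF^J_\ell(x,t)\qquad\text{for all finite }t\in[t_0,t^*]. \]
Hence $\sigma_\ell(x)=\min_iH_i$, and $J_\ell(x)\setminus J$ is the set of minimisers. By (i) it consists of a single colour $i$, so $|J_\ell(x)|=\ell$.

If there were a rational $t$ with $\sigma_\ell(x)<t<t^*$, then by (ii) an open ball of $\cF_\ell(x,t)$ would contain a point of $\Pi_i$, which is impossible. So $t^*=\sigma_\ell(x)$. For $t$ slightly larger, $D_\ell(x,t)$ therefore contains an $(\ell-1)$-regular $y$ for which $J_{\ell-1}(y)$ is an $(\ell-1)$-element subset of $J\cup\{i\}$ other than $J$. This subset contains $i$. For the colours in $J$ we take $y=x$.
\end{proof}

\section{The proofs of Theorems \ref{general} and \ref{limit} (a)}\label{sec:below}
Throughout this section all intolerances are below $1/q$.

\subsubsection*{Queues} Give each node an infinite queue of independent uniform types, with a pointer at the first entry. The type of the node is the entry under the pointer. When the node is to change type, its pointer moves forward to the next eligible entry. This produces the correct law.

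For $i\in S\subseteq[q]$, let $E_i^S$ be the set of nodes whose first entry from $S$ is $i$. Nodes belong to $E_i^S$ independently, with probability $1/|S|$. The set $E_i=E_i^{[q]}$ consists of the nodes of initial type $i$. A pointer never moves past a type that has been viable at its node at every moment so far. This gives the two comparisons on which the proof rests.

\begin{obs}[Upper and lower comparison]\label{queue}
\leavevmode
\begin{enumerate}[(a)]
\item Suppose that all types in $A$ have always been viable at $u$, and that $u$ now has type $i\notin A$. Then $u\in E_i^{A\cup\{i\}}$.
\item Suppose that $i$ has always been viable at $u\in E_i^S$, and that $u$ has at some moment had a type in $S$. Then $u$ now has type $i$.
\end{enumerate}
\end{obs}

\subsubsection*{Smoothness conditions} Put $\epsilon=1/\log w$. A \emph{small cube} is a cube of nodes of side $\lceil\epsilon w\rceil$. A node is \emph{rough} if it lies in a small cube in which the proportion of some $E_i^S$ differs from $1/|S|$ by more than $\epsilon$. By Hoeffding's inequality a given small cube has such a deviation with probability at most $C\exp(-2\epsilon^{d+2}w^d)$. So a given node is rough with probability at most
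\[ \delta_w:=\exp(-w^{d-1/2}). \]
Suppose that $\Nb(u)$ has no rough node, and that $X\subseteq\R^d$ is convex or has convex complement. Then
\begin{equation}\label{smooth}
|E_i^S\cap\Nb(u)\cap X|=|\Nb(u)\cap X|/|S|+o(N),
\end{equation}
because in a tiling by small cubes only $o(N)$ nodes lie in tiles that meet the boundary of $Q(u,w)\cap X$. The upper bound in \eqref{smooth} needs only the upper bounds on the proportions of $E_i^S$ in small cubes.

\begin{lem}[Nearly flat fronts]\label{fronts}
Fix $\frac12<\lambda'<\lambda<1$ and $\kappa>1$. There are $R,c>0$ such that the following hold for all nodes $u$.
\begin{enumerate}[(a)]
\item If $u$ lies in a ball $B$ of radius $w^2$, then $|\Nb(u)\cap B|\geq(\frac12-o(1))N$.
\item If $B$ is a ball of radius at least $Rw$ and $u\in B+wW(\lambda')$, then $|\Nb(u)\setminus B|\le(\lambda-c)N$.
\item If $X$ is the sum of a compact convex set and $B(0,w^2)$, and $u+\kappa wW(\lambda)\subseteq X$, then $|\Nb(u)\cap X|\geq(\lambda+c)N$.
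\end{enumerate}
\end{lem}
\begin{proof}
Suppose that a ball of radius $\rho\ge w$ has a boundary point $y\in Q(u,w)$, with outer unit normal $\nu$. Comparing the ball with its tangent half-space, we see that it contains a proportion
\[ \PP\big(Z\cdot\nu\le(y-u)\cdot\nu/w\big)-O(w/\rho)+o(1) \]
of $\Nb(u)$. Every point $y$ of a ball $B$ is on the boundary of a ball of half the radius contained in $B$. Taking $y=u$ gives (a). For (b), write $u=y+wv$ with $y\in B$ and $v\in W(\lambda')\subset[-1,1]^d$, and note that $\PP(Z\cdot\nu\le-v\cdot\nu)\geq1-\lambda'$.

In (c) we may assume that $Q(u,w)$ contains a boundary point $y$ of $X$. This point lies on a ball of radius $w^2$ contained in $X$, whose tangent hyperplane at $y$ supports $X$. By \eqref{support}, $(y-u)\cdot\nu\geq\kappa wh_\lambda(\nu)$. Finally $\PP(Z\cdot\nu\le\kappa h_\lambda(\nu))>\lambda$, uniformly over unit vectors $\nu$ by compactness.
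\end{proof}

\subsubsection*{The proof of Theorem \ref{general} (a)} We use the stable structures of \cite{BEL3}.

\begin{lem}[Stable balls]\label{stable}
Let $S$ be a set of types with $2|S|\tau_i<1$ for all $i\in S$. Suppose that $Q(u_0,2w^2)$ has no rough node, and that at some moment each node of $B=B(u_0,w^2)$ has as its type its first queue entry from $S$. Then no node of $B$ changes again. The set of survivors at $u_0$ is $S$, and each occurs in proportion $1/|S|+o(1)$.
\end{lem}
\begin{proof}
By Lemma \ref{fronts} (a) and \eqref{smooth}, every node of $B$ has at least $(\frac1{2|S|}-o(1))N>\tau_iN$ neighbours in $B$ of each type $i\in S$. So no node of $B$ can be the first to change. The proportions are given by \eqref{smooth}.
\end{proof}

If $m=q$, then with probability tending to $1$ the lemma applies to the initial configuration, with $S=[q]$. This proves Theorem \ref{general} (a). For the rest of the section we assume the hypotheses of clause (b). Thus $\frac12<k\tau<1$ whenever $m<k\le q$.

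\subsubsection*{Nuclei} The next definition and the two lemmas after it concern a single set $E$ of nodes, a density $p\in(0,1)$ and a threshold $\theta\in(p/2,p)$. We allow $\theta$ to depend on $w$, provided that it converges to a point of this open interval.

\begin{defin}[Peeling and nuclei]
Let $\Lambda$ be a finite set of nodes. Starting from $X=E$, delete nodes $u\in X\cap\Lambda$ with $\deg_X(u)<\theta N$, one at a time, for as long as possible. Call the result $E[\Lambda]$. A node $z$ is a \emph{nucleus} for $(E,\theta)$ if $Y=E[Q(z,w^6)]$ satisfies $\deg_Y(u)<\theta N$ for all nodes $u\in B(z,w^2)$.
\end{defin}

The set $E[\Lambda]$ is the largest $Y\subseteq E$ such that $\deg_Y\geq\theta N$ on $Y\cap\Lambda$. It is therefore increasing in $E$ and decreasing in $\Lambda$. The event that $z$ is a nucleus is decreasing in $E$, and depends only on $E\cap Q(z,2w^6)$. The following two lemmas are proved in Section \ref{sec:defer}.

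\begin{lem}[Nucleation rates]\label{rates}
Let $E$ contain each node independently with probability $p$, and let $\pi(\theta)$ be the probability that a given node is a nucleus for $(E,\theta)$. Then $e^{-CN}\le\pi(\theta)\le e^{-cN}$. For fixed $\theta<\theta'$ in $(p/2,p)$ we have $\pi(\theta')\geq e^{cN}\pi(\theta)$.
\end{lem}

\begin{lem}[Confinement]\label{confine}
Let $\Lambda$ have diameter at most $w^6$ and contain all nodes of $Q(x_0,4w^2)$. Suppose that the proportion of $E$ in every small cube in $Q(x_0,4w^2)$ is within $\epsilon$ of $p$, and that $Q(x_0,w^2)$ contains no nucleus for $(E,\theta)$. Then the node $x_0$ is not deleted in forming $E[\Lambda]$.
\end{lem}

We apply these with $p=1/q$. Put $\theta_i=\tau_i$ for $i\in\cM\cup\cI$. For $i\in\cT$ fix $\theta_i$ with $\max\{\tau_i,\frac1{2q}\}<\theta_i<\tau$. An \emph{$i$-nucleus} is a nucleus for $(E_i,\theta_i)$. An $i$-nucleus $z$ is \emph{clean} if, within $Q(z,w^{10d})$,
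\begin{itemize}
\item every type $j\neq i$ is initially viable at every node, and
\item no small cube has a proportion of $E_i$ above $p+\epsilon$.
\end{itemize}

\subsubsection*{Defining $L$} Tile $\Z^d$ by cubic \emph{cells} of side $w^8$. The \emph{interior} of a cell consists of the nodes $z$ for which $Q(z,2w^6)$ lies in the cell. Let $P$ be the probability that the interior of a cell contains an $i$-nucleus, for a given $i\in\cM$. Define $L$ by $(L/w^8)^dP=1$. Since $\pi(\tau)\le P\le w^{8d}\pi(\tau)$, we have
\begin{equation}\label{L}
1\le L^d\pi(\tau)\le w^{8d},
\end{equation}
and so $L=e^{\Theta(N)}$. For $i\in\cM$, let $\Pi_i^w$ be the set of centres of the cells whose interior contains an $i$-nucleus, rescaled by $1/L$.

\begin{defin}[Typical window]\label{typical}
The window $Q(0,ML)$ is \emph{typical} if:
\begin{enumerate}
\item no cube $Q(u,w^{11})$ centred in it contains $w$ rough nodes at mutual distances at least $w$;
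\item it contains no $i$-nucleus with $i\in\cT$;
\item for $i\in\cM$, each $i$-nucleus in it is clean and lies in the interior of a cell;
\item for $i\in\cI$, each of its points is within distance $L/M$ of a clean $i$-nucleus.
\end{enumerate}
\end{defin}

\begin{lem}[Poisson limit]\label{poisson}
The processes $(\Pi^w_i)_{i\in\cM}$ converge in law to independent Poisson processes $(\Pi_i)_{i\in\cM}$ of unit intensity. For each fixed $M$, the window $Q(0,ML)$ is typical with probability tending to $1$.
\end{lem}

This too is proved in Section \ref{sec:defer}. Let $M=M(w)\to\infty$ so slowly that the last conclusion still holds and $ML=o(n)$. By Skorokhod's theorem we may couple the models so that $\Pi_i^w\to\Pi_i$ almost surely. This is the coupling of Theorem \ref{limit}.

Let $x_*$ be the point at which we wish to prove that theorem, and put $u_0=\lfloor Lx_*\rfloor$. Every sequence of values of $w$ has a subsequence along which, almost surely, for all large $w$ the window is typical and $Q(u_0,w^{10d})$ has no rough node. It suffices to prove that the conclusion of the theorem holds for all large $w$ in such a subsequence, almost surely. So we fix a realisation with these properties, in which $x_*$ is $r$-regular and the $r$-regular points are dense. \emph{The rest of the argument is deterministic.} It involves only nodes at distance $O(L)$ from the origin.

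Put $\Pi_i=\emptyset$ for $i\in\cT$. For $i\in\cT\cup\cM$, each point of $\Pi_i$ is a limit of rescaled clean $i$-nuclei. A compact set disjoint from $\Pi_i$ has a neighbourhood that contains no rescaled $i$-nucleus for large $w$.

\subsubsection*{Boxing in the rough nodes} Choose a maximal set of rough nodes in the window at mutual distances at least $w$. The cubes of radius $w$ about them cover all rough nodes in the window. Starting from these cubes, whenever two boxes are within distance $10w^3$ of each other, replace them by the smallest axis-parallel box containing both.

By induction, a box formed from $k$ cubes has sides at most $11kw^3-10w^3$. The first box to be formed from $w$ or more cubes would have sides at most $22w^4$, contrary to Definition \ref{typical} (1). So the final \emph{boxes} have sides at most $11w^4$, and are more than $10w^3$ apart. Any cube of radius $w^{10}$ meets fewer than $w$ of them. A point of $\R^d$ is \emph{remote} if its distance from every box is at least $w^3$. Every point is within distance $O(w^4)$ of a remote point.

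For a box $D$, let $D^+$ be the set of nodes within distance $2w^3$ of it. For $i\in\cT\cup\cM$ let $Y_i=E_i[\bigcup_DD^+]$, formed with the threshold $\theta_i$. A node $u$ is \emph{$i$-protected} if $\deg_{Y_i}(u)\geq\theta_iN$.

\begin{lem}[Protected nodes]\label{protected}
Let $i\in\cT\cup\cM$, and suppose that there is no $i$-nucleus in $Q(u,w^5)$. If $u\in Y_i$, or if $u$ is at distance at least $w^3/2$ from every box, then $u$ is $i$-protected.
\end{lem}
\begin{proof}
Nodes of $Y_i\cap D^+$ are protected by construction, so only the second case needs proof. Deletions in different sets $D^+$ do not interact. Suppose that $D^+$ meets $\Nb(u)$. Then $D^+$ contains no $i$-nucleus, and by Lemma \ref{confine} no node at distance between $w^3/8$ and $w^3/4$ from $D$ is deleted. The first node of $D^+$ to be deleted further out would have lost no neighbour, which is impossible by \eqref{smooth}. So $Y_i$ agrees with $E_i$ on $\Nb(u)$, and $\deg_{Y_i}(u)=N/q+o(N)>\theta_iN$.
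\end{proof}

\subsubsection*{The macroscopic picture} A point $(x,t)\in\R^d\times[0,\infty)$ stands for the place $Lx$ at stage $tL/w$. For $i\in\cT\cup\cM$, say that $i$ \emph{holds} a set $X$ at stage $s$ if $i$ has been viable at every $i$-protected node of $X$, at every moment up to the end of stage $s$. For any $i$, an \emph{$i$-hole} is a pair $(z,s)$ such that $z$ is remote and $B(z,w^2)$ has no node of type $i$ at the end of stage $s$.

\begin{defin}[Secure, seeded and absent types]\label{macro}
\leavevmode
\begin{enumerate}[(i)]
\item A type $i\in\cT\cup\cM$ is \emph{secure} at $(x,t)$ if $x\notin\Pi_i$ and, for some $\eta>0$ and all large $w$, it holds $B(Lx,\eta L)$ at stage $\lceil(t+\eta)L/w\rceil$.
\item A type $i$ is \emph{seeded} at $(x,t)$ if there are $i$-holes $(z_w,s_w)$, for all large $w$, with $(z_w/L,\,s_ww/L)\to(x,t)$.
\item It is \emph{absent} at $(x,t)$, where $t>0$, if for some $\eta>0$ and all large $w$, every pair $(z,s)$ with $z$ remote and $(z/L,\,sw/L)$ within $\eta$ of $(x,t)$ is an $i$-hole.
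\end{enumerate}
\end{defin}

The set where $i$ is secure is open in $\R^d\times[0,\infty)$, and a type that is secure at $(x,t)$ is secure at $(x,t')$ for $t'<t$. The set where $i$ is seeded is closed, and contains the set where $i$ is absent.

\begin{lem}[Time zero]\label{zero}
A type $i\in\cT\cup\cM$ is secure at $(x,0)$ for all $x\notin\Pi_i$. A type $i\in\cM$ is seeded at $(x,0)$ for all $x\in\Pi_i$. A type $i\in\cI$ is seeded at $(x,0)$ for all $x$.
\end{lem}
\begin{proof}
At stage $0$ a type $i\in\cT\cup\cM$ holds every set. Away from the $i$-nuclei,
\begin{equation}\label{crude}
\text{if $i$ holds $\Nb(u)$ at stage $s$, then it holds $\{u\}$ at stage $s+1$.}
\end{equation}
Indeed, the nodes of $Y_i\cap\Nb(u)$ are protected by Lemma \ref{protected}. They have thus been happy up to the end of stage $s$, and they keep type $i$ throughout stage $s+1$. Iterating \eqref{crude} gives the first statement.

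For the others, it suffices to show that a clean $i$-nucleus $z$, with $i\in\cM\cup\cI$, produces an $i$-hole within distance $w^5$ and within $w^{8d}$ stages. By the argument for \eqref{crude}, with $E_j$ in place of $Y_i$, all types $j\neq i$ remain viable on $Q(z,w^{10d}/2)$ during these stages. In that cube, then, no node acquires type $i$. In $Q(z,w^6)$, a node of type $i$ that is unhappy at the end of a stage changes at the next one.

So within $(2w^6+1)^d$ stages there comes a time when all nodes of type $i$ in $Q(z,w^6)$ are happy. They then belong to $E_i[Q(z,w^6)]$, and so none is in $B(z,w^2)$. From then on the radius of the ball without type $i$ grows by $cw$ at each stage, by Lemma \ref{fronts} (b) with $\lambda=q\tau_i$ and the upper bound in \eqref{smooth}. When the radius reaches $w^5$, the ball contains a ball of radius $w^2$ with a remote centre.
\end{proof}

\subsubsection*{The speed of a wave} In the next two lemmas $m<k\le q$, and $\|\cdot\|$ is the norm with unit ball $W=W(k\tau)$.

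\begin{lem}[Clearing]\label{clear}
Let $i\in\cM\cup\cI$ be seeded at $(x,t)$, and let $\|x'-x\|<t'-t$. Suppose that there is a set $A$ of $k-1$ types other than $i$, all of which are secure at every point of the segment from $(x,t)$ to $(x',t')$. Then $i$ is absent at $(x',t')$.
\end{lem}
\begin{proof}
Choose $\lambda'\in(\frac12,k\tau)$ so that $(x'-x)/(t'-t)$ is in the interior of $W(\lambda')$. By compactness and Lemma \ref{protected}, the segment has a convex neighbourhood $U$ with the following property, for large $w$. If $z$ is remote and $(z/L,sw/L)\in U$, then the types of $A$ are viable at all nodes of $Q(z,2w^2)$ at every moment up to the end of stage $s+1$.

Let such a pair $(z,s)$ be an $i$-hole. Put $B=B(z,w^2)$ and $B'=B+wW(\lambda')$. By Observation \ref{queue} (a), as long as $B$ has no node of type $i$ during stage $s+1$, the nodes of type $i$ in $Q(z,2w^2)$ lie in $E_i^{A\cup\{i\}}\setminus B$. By Lemma \ref{fronts} (b) and \eqref{smooth}, a node of $B'$ has at most $(\tau-c)N$ neighbours in this set, so $i$ is viable nowhere in $B'$. Hence no node of $B'$ acquires type $i$ during the stage. Each node of type $i$ in $B'$ is hopeful at the end of stage $s$ and changes when its turn comes, since $A\ne\emptyset$. So $(z',s+1)$ is an $i$-hole for every remote $z'\in z+wW(\lambda')$.

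Now take a hole $(z_w,s_w)$ as in Definition \ref{macro} (ii), and a pair $(z',s')$, with $z'$ remote, whose rescaling is close to $(x',t')$. Move the centre of the hole along the segment from $z_w$ to $z'$. Where the segment enters the $w^3$-neighbourhood of a box, go round along the boundary of that neighbourhood. This is possible because $d\geq2$. Each detour costs $O(w^3)$ stages, and there are fewer than $w$ detours in any stretch of length $w^9$. So together they cost $o(L/w)$ stages. Since we have speed to spare and may also stand still, we can reach $z'$ exactly at stage $s'$ without leaving $U$.
\end{proof}

The case $x'=x$, $k=m+1$ will be used often:
\begin{equation}\label{persist}
\parbox{0.85\textwidth}{if $i\in\cM\cup\cI$ is seeded at $(x,t)$, and $m$ other types are secure at $(x,t')$ with $t'>t$, then $i$ is absent at $(x,t')$.}
\end{equation}

\begin{lem}[Holding]\label{hold}
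Let $i\in\cT\cup\cM$, let $0\le t_0<t$, and put $K=\{y:\|y-x\|\le t-t_0\}$. Suppose that at each point of $K\times\{t_0\}$ the type $i$ is secure and some $q-k$ other types are absent. Then $i$ is secure at $(x,t)$.
\end{lem}
\begin{proof}
Let $s_0=\lceil t_0L/w\rceil$. By compactness there is $\eta>0$ such that the set $\Omega=Lx+(t-t_0+\eta)LW$ has the following properties, for large $w$. No $i$-nucleus is within distance $w^5$ of it. Type $i$ holds it at stage $s_0$. For each remote node $u\in\Omega$ there is a set $S_u\ni i$ of $k$ types such that all nodes of $\Nb(u)$ have types in $S_u$ at the end of stage $s_0$.

Fix $\kappa>1$. For a point $y$ and $\rho\geq0$, put $X_\rho=y+\rho W+B(0,w^2)$. Call $\rho$ \emph{free} if no box is within distance $2w^3$ of the boundary of $X_\rho$. We claim that for $s\geq s_0$ and free $\rho\geq\kappa w$,
\begin{equation}\label{step}
\text{if $i$ holds $X_\rho\subseteq\Omega$ at stage $s$, then it holds $X_{\rho-\kappa w}$ at stage $s+1$.}
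\end{equation}
Let $u\in X_{\rho-\kappa w}$ be a protected node. If $\Nb(u)\subseteq X_\rho$, we use \eqref{crude}. Otherwise $u$ is within distance $w$ of the boundary of $X_\rho$, so all nodes of $\Nb(u)$ are remote, and hence protected. By Observation \ref{queue} (b), the nodes of $E_i^{S_u}\cap\Nb(u)\cap X_\rho$ have type $i$ at the end of stage $s$. They are happy then, so they keep type $i$ throughout stage $s+1$. By Lemma \ref{fronts} (c) and \eqref{smooth} there are more than $\tau N\geq\tau_iN$ of them. This proves \eqref{step}.

Suppose now that $i$ holds $y+\kappa^2w^9W\subseteq\Omega$ at a stage $s\ge s_0$. This set contains $X_\rho$ for $\rho=\kappa w^9+w^6$. Fewer than $w$ boxes come near it, and the values of $\rho$ that a single box prevents from being free lie in an interval of length $O(w^4)$. Apply \eqref{step} $w^8$ times, each time first lowering $\rho$ to a free value. These extra reductions total $O(w^5)$, so $i$ holds $\{y\}$ at stage $s+w^8$.

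Consequently, if $i$ holds $Lx+\rho W\subseteq\Omega$ at stage $s\ge s_0$, and $\rho\geq\kappa^2w^9$, then it holds $Lx+(\rho-\kappa^2w^9)W$ at stage $s+w^8$. Start from $\Omega$ and iterate. If $\kappa$ is close enough to $1$, then $i$ holds $Lx+\frac12\eta LW$ at stage $\lceil(t+\eta/4)L/w\rceil$.
\end{proof}

\subsubsection*{Following the waves} Put $k_\ell=m+r+1-\ell$, so that $\|\cdot\|_\ell$ has unit ball $W(k_\ell\tau)$. For $J\subseteq\cM$ put $A(J)=\cT\cup(\cM\setminus J)$. This set has $m+r-|J|$ elements. Note also that $|\cI|+\ell-1=q-k_\ell$.

\begin{prop}[The waves follow the tessellation]\label{follow}
For $1\le\ell\le r$:
\begin{enumerate}
\item[$(\mathrm{A}_\ell)$] if $t\geq\sigma_{\ell-1}(x)$ and $J_\ell(x,t)\subseteq J\subseteq\cM$ with $|J|\le r$, then all types of $A(J)$ are secure at every point of
\[ \Gamma=\{(y,t'):\ \sigma_{\ell-1}(y)\le t'\le t-\|x-y\|_\ell\}; \]
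\item[$(\mathrm{B}_\ell)$] if $x$ is $\ell$-regular, then every $i\in J_\ell(x)$ is seeded at $(x,\sigma_\ell(x))$.
\end{enumerate}
\end{prop}
\begin{proof}
We use induction on $\ell$. The following three facts are available at level $\ell-1$.
\begin{enumerate}[(i)]
\item If $J_{\ell-1}(y)\subseteq J$ and $|J|\le r$, the types of $A(J)$ are secure at $(y,\sigma_{\ell-1}(y))$.
\item If $y$ is $(\ell-1)$-regular, the types of $J_{\ell-1}(y)$ are seeded at $(y,\sigma_{\ell-1}(y))$.
\item For every $y$, at least $\ell-1$ types of $J_{\ell-1}(y)$ are seeded at $(y,\sigma_{\ell-1}(y))$.
\end{enumerate}
For $\ell=1$ they follow from Lemma \ref{zero}. For $\ell\geq2$, (i) and (ii) follow from the induction hypothesis. To obtain (iii), approach $y$ by regular points at which $J_{\ell-1}$ takes one and the same value. Then use (ii), the continuity of $\sigma_{\ell-1}$, and the fact that both the set where $i$ is seeded and the set where $i\in J_{\ell-1}$ are closed.

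\emph{Proof of $(\mathrm{A}_\ell)$.} If $(y,t')\in\Gamma$ then $y\in D_\ell(x,t)$, and so $J_{\ell-1}(y)\subseteq J$. Suppose that some type of $A(J)$ is not secure at some point of the compact set $\Gamma$. Choose such a point $(y,t_1)$ with $t_1$ minimal. By (i), $t_1>\sigma_{\ell-1}(y)$. Take $t_0<t_1$ so close to $t_1$ that $\sigma_{\ell-1}<t_0$ on $K=\{y':\|y'-y\|_\ell\le t_1-t_0\}$.

Then $K\times\{t_0\}\subset\Gamma$, so the types of $A(J)$ are secure there. There are at least $m$ of them. By (iii), Lemma \ref{zero} and \eqref{persist}, at each point of $K\times\{t_0\}$ all types of $\cI$ and some $\ell-1$ types of $J$ are absent. These are $q-k_\ell$ types. Lemma \ref{hold} now shows that all types of $A(J)$ are secure at $(y,t_1)$, a contradiction.

\emph{Proof of $(\mathrm{B}_\ell)$.} Let $J=J_\ell(x)$ and $i\in J$. Take $t>\sigma_\ell(x)$ so small that $J_\ell(x,t)=J$. By Definition \ref{regular}, applied to a slightly smaller time, there is an $(\ell-1)$-regular $y$ with $i\in J_{\ell-1}(y)$ and $\|x-y\|_\ell<t-\sigma_{\ell-1}(y)$. By (ii), $i$ is seeded at $(y,\sigma_{\ell-1}(y))$. The segment from this point to $(x,t)$ lies in $\Gamma$, because $\sigma_{\ell-1}$ is $1$-Lipschitz for $\|\cdot\|_\ell$. By $(\mathrm{A}_\ell)$, the $k_\ell-1$ types of $A(J)$ are secure along it. By Lemma \ref{clear}, $i$ is absent, and hence seeded, at $(x,t)$. Now let $t$ decrease to $\sigma_\ell(x)$.
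\end{proof}

\subsubsection*{The proof of Theorem \ref{limit} (a)} The point $x_*$ is $r$-regular, so $S=S(x_*)=A(J_r(x_*))$ has $m$ elements. Take $t$ slightly above $\sigma_r(x_*)$. By $(\mathrm{A}_r)$ the types of $S$ are secure at $(x_*,t)$. By $(\mathrm{B}_r)$, Lemma \ref{zero} and \eqref{persist}, all other types are absent there.

All nodes of $B(u_0,w^2)$ are remote. So at the end of stage $\lceil tL/w\rceil$ they all have types in $S$, and the types of $S$ have always been viable at them. By Observation \ref{queue} (b), the type of each is its first queue entry from $S$. Every $i\in S$ has $\tau_i\le\tau_m<1/(2m)$: this is clear for $i\in\cT$, as $|\cT|\le m$, and $S$ contains a marginal type only if $|\cT|<m$, in which case $\tau_m=\tau$. Lemma \ref{stable} completes the proof of Theorem \ref{limit} (a), and with it that of Theorem \ref{general} (b). \qed

\section{The proofs of Theorems \ref{common} (d) and \ref{limit} (b)}\label{sec:above}
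Now all types have the same intolerance $\tau>1/q$. At a typical node no type is viable at the start, and a wave spreads a type instead of removing it. So we peel the set $\bar E_i$ of nodes whose initial type is \emph{not} $i$. Its density is $p=1-1/q$.

Say that $i$ is \emph{barred} at $u$ if it is not viable there. Since $\deg_X(u)+\deg_{\bar X}(u)=N+1$, type $i$ is barred at $u$ exactly when $\deg_{\bar X}(u)\geq\theta N$. Here $\bar X$ is the current set of nodes not of type $i$, and
\[ \theta=(\lfloor(1-\tau)N\rfloor+2)/N\ \longrightarrow\ 1-\tau. \]

\subsubsection*{The proof of Theorem \ref{common} (d)} The hypothesis says that $1-\tau<p/2$. With probability tending to $1$ there is no rough node in $Q(u_0,2w^2)$, where $u_0$ is the chosen node. By Lemma \ref{fronts} (a) and \eqref{smooth}, each node of $B=B(u_0,w^2)$ then has more than $\theta N$ neighbours in $\bar E_i\cap B$, for every $i$. So all types are barred throughout $B$ until some node of $B$ changes, and hence none does. \qed

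\subsubsection*{The proof of Theorem \ref{limit} (b)} The hypothesis says that $p/2<1-\tau<p$, and $\lambda_1=(1-\tau)/p$. Observation \ref{queue} is replaced by the following two facts, which are immediate from the dynamics.
\begin{enumerate}
\item[$(\dagger_a)$] Suppose that all types other than $i$ are barred at $u$ up to the end of stage $s+1$. During this time $u$ can change only to type $i$, so it has type $i$ unless $u\in\bar E_i$. If $i$ is viable at $u$ from the end of stage $s$ to the end of stage $s+1$, then $u$ has type $i$ at the end of stage $s+1$.
\item[$(\dagger_b)$] If $i$ is barred at $u\in\bar E_i$ up to the end of stage $s$, then $u$ does not have type $i$ at any moment up to the end of stage $s+1$.
\end{enumerate}
Take $\cM=[q]$ and $\cT=\cI=\emptyset$, and make these changes to the definitions of Section \ref{sec:below}. Nuclei, $Y_i$ and protected nodes are defined from $(\bar E_i,\theta)$. In the definition of a clean nucleus, $E_i$ becomes $\bar E_i$. There and in the definition of holding a set, ``viable'' becomes ``barred''. In an $i$-hole, \emph{every} node of $B(z,w^2)$ has type $i$. Accordingly we say ``dominant'' in place of ``absent''.

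Lemmas \ref{rates} and \ref{confine} apply as they stand, and the proof of Lemma \ref{poisson} below covers this case too. The length $L$, the coupling, the boxes and Lemma \ref{protected} are then as before. The three lemmas about the dynamics carry over as follows.
\begin{itemize}
\item \emph{Lemma \ref{zero} holds.} Statement \eqref{crude} follows from $(\dagger_b)$. Near a clean $i$-nucleus the other types therefore stay barred for $w^{8d}$ stages. By $(\dagger_a)$, during this time the set of nodes not of type $i$ evolves by peeling with threshold $\theta$. It vanishes from $B(z,w^2)$, and this ball then grows by Lemma \ref{fronts} (b) with $\lambda=\lambda_1$.
\item \emph{Lemma \ref{clear} holds for $W=W(\lambda_1)$ and $A=[q]\setminus\{i\}$.} By $(\dagger_a)$, the nodes near $B$ that do not have type $i$ lie in $\bar E_i\setminus B$. A node of $B'$ has at most $(p\lambda_1-c)N<\theta N-1$ neighbours in this set. So $i$ is viable on $B'$ throughout the stage, and by $(\dagger_a)$ it fills $B'$. The detours are unchanged.
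\item \emph{Lemma \ref{hold} holds for $W=W(\lambda_1)$, with no hypothesis on the other types.} In the proof of \eqref{step} we use $\bar E_i$ in place of $E_i^{S_u}$. By $(\dagger_b)$, no node of $\bar E_i\cap\Nb(u)\cap X_\rho$ has type $i$ during stage $s+1$, and there are at least $(p\lambda_1+c)N>\theta N$ of them.
\end{itemize}

Let $J_1(x_*)=\{i\}$, and take $t>\sigma_1(x_*)$ with $J_1(x_*,t)=\{i\}$. By Lemma \ref{zero}, and Lemma \ref{hold} with $t_0=0$, each $j\ne i$ is secure on the cone $\{(y,t'):0\le t'\le t-\|x_*-y\|_1\}$. Lemma \ref{clear}, applied from the nearest point of $\Pi_i$, shows that $i$ is dominant at $(x_*,t)$. All points of $Q(u_0,wN)$ are remote, so at some stage all nodes of this cube have type $i$.

The cube contains the zonotope $G=u_0+\sum_{v\in\Nb(0)}[-1,1]v$. If $u\in G$ and $v\in\Nb(0)$, then at least one of $u+v$ and $u-v$ is in $G$. So at least $(N+1)/2$ nodes of $\Nb(u)$ lie in $G$, for each node $u\in G$. If $\tau\le\frac12$, all nodes of $G$ are happy. If $\tau>\frac12$, all types other than $i$ are barred on $G$. In either case no node of $G$ can be the first to change, and $i$ is the only survivor at $u_0$. This proves Theorem \ref{limit} (b), and with it Theorem \ref{common} (c). \qed

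\section{Deferred proofs}\label{sec:defer}

\subsection{{\bf The proof of Lemma \ref{rates}}}
Let $\Lambda=Q(z,w^6)$ and $Y=E[\Lambda]$. If $z$ is a nucleus, then $\deg_E(u)<\theta N$ for some $u\in\Lambda$, since otherwise $Y=E$ and $\deg_Y(z)\geq\theta N$. As $\theta$ is bounded away from $p$, Hoeffding's inequality gives $\pi(\theta)\le e^{-cN}$.

For the lower bound take $R$ from Lemma \ref{fronts} (b), with $\lambda=\lim\theta/p$ and any $\lambda'\in(\frac12,\lambda)$. Consider the event that $E$ misses $B(z,Rw)$, and that no small cube in $\Lambda$ has a proportion of $E$ above $p+\epsilon$. Both requirements are decreasing, so by Harris's inequality this has probability at least $e^{-CN}$. On this event, suppose that $Y$ misses $B(z,\rho)$, where $Rw\le\rho\le w^2$. Then $\deg_Y<\theta N$ on $B(z,\rho+cw)$, and so $Y$ misses that ball too. By induction $z$ is a nucleus.

To compare $\theta$ with $\theta'$, let $G$ be an independent random set of density $(\theta'-\theta)/2$. With probability at least $\frac12$, every $u\in\Lambda$ has $|G\cap\Nb(u)|\le(\theta'-\theta)N$. Suppose that this holds, and let $Y'$ be the result of peeling $E\cup G$ in $\Lambda$ with threshold $\theta'$. Then $\deg_{Y'\cap E}\geq\theta N$ on $Y'\cap\Lambda$, so $Y'\subseteq Y\cup G$. Hence if $z$ is a nucleus for $(E,\theta)$, it is a nucleus for $(E\cup G,\theta')$. The latter event therefore has probability at least $\pi(\theta)/2$.

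We now use the following inequality \cite[Theorem 2.38]{Gr}. If $\mathcal{A}$ is an increasing event that depends on finitely many independent Bernoulli variables, then $\PP_{a^\gamma}(\mathcal{A})\le\PP_a(\mathcal{A})^\gamma$ for $0<a<1$ and $\gamma\geq1$, where the subscript is the Bernoulli parameter. The complement of $E$ has density $a=1-p$, and that of $E\cup G$ has density $a^\gamma$ for a fixed $\gamma>1$. So $\pi(\theta)/2\le\pi(\theta')^\gamma$, and $\pi(\theta')/\pi(\theta)\geq\frac12\pi(\theta')^{1-\gamma}\geq e^{cN}$. \qed

\subsection{{\bf The proof of Lemma \ref{confine}}}
Put $Y=E[\Lambda]$, let $A=E\setminus Y$ be the set of deleted nodes, and let $\alpha=p-\theta$. For $0\le j\le w$ put $A_j=A\cap Q(x_0,jw)$, and let $e(A_j)$ be the number of neighbouring pairs in $A_j$. Before a node of $A_j$ is deleted, at least $(\alpha-o(1))N$ of its neighbours must have been deleted. So, for $j<w$,
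\begin{equation}\label{lower}
e(A_{j+1})\geq(\alpha-o(1))N|A_j|.
\end{equation}
We shall show that, for $j\leq w$,
\begin{equation}\label{upper}
e(A_j)\le(\alpha-c)N|A_j|.
\end{equation}
Together these give $|A_w|\geq(1+c)^w|A_0|$. Since $|A_w|\le(2w^2+1)^d$, the set $A_0=A\cap\{x_0\}$ must be empty, as required.

To prove \eqref{upper} we order the deleted nodes by depth instead of by time. The \emph{depth} $\Delta(z)$ of $z\in\R^d$ is its Euclidean distance from $Y$. Let $x\in A_w$, and let $y\in Y$ be nearest to $x$. As $x$ is not a nucleus and $Y\supseteq E[Q(x,w^6)]$, some node of $B(x,w^2)$ has a neighbour in $Y$. So $\Delta(x)\le2w^2$. Hence $y\in\Lambda$, which gives $|Y\cap\Nb(y)|\geq\theta N$, and the hypothesis on small cubes applies in both $\Nb(x)$ and $\Nb(y)$.

Fix $\eta>0$ with $\eta\le\alpha/(2d)$. Call $x$ \emph{deep} if $\Delta(x)>\eta w$. If $x$ is not deep, then
\begin{equation}\label{shallow}
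|A\cap\Nb(x)|\le|A\cap\Nb(y)|+\tfrac12d\eta N\le\tfrac32\alpha N.
\end{equation}

\emph{Claim.} The number of nodes $z\in E\cap\Nb(x)$ with $\Delta(z)<\Delta(x)$ is at least $(\theta-o(1))N$. If $x$ is deep, it is at least $(\theta+c_0)N$, for a constant $c_0>0$.

Assume the claim, and let $b$ be the number of deep nodes of $A_j$. Count each pair at an endpoint of least depth. Since $|E\cap\Nb(x)|=(p+o(1))N$, this gives
\[ e(A_j)\le(\alpha+o(1))N|A_j|-c_0Nb. \]
Summing degrees and using \eqref{shallow} gives
\[ e(A_j)\le\tfrac34\alpha N|A_j|+\tfrac12Nb. \]
Adding $2c_0$ times the second inequality to the first eliminates $b$ and yields \eqref{upper}.

\emph{Proof of the claim.} Tile $\R^d$ by small cubes, each thickened to the union of the unit cubes centred at its nodes. Their Euclidean diameter is $\zeta=\sqrt d\lceil\epsilon w\rceil=o(w)$. If $\Delta(x)\le3\zeta$, then $x$ is not deep and the nodes of $Y\cap\Nb(x)$ suffice. Otherwise put
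\[ t=\Delta(x)-3\zeta,\quad \nu=\frac{x-y}{\Delta(x)},\quad U=\{z\in\R^d:\Delta(z)\le\zeta\},\quad U^+=U+B(-t\nu,t). \]
Note that $U\subseteq U^+$. Every tile that meets $Y$ lies in $U$, and a tile inside $Q(y,w)$ has a proportion at most $p+\epsilon$ of its nodes in $Y$. So
\begin{equation}\label{volU}
\vol(U\cap Q(y,w))\geq(\theta/p-o(1))N.
\end{equation}
Every tile that meets $U^++t\nu=U+B(0,t)$ consists of points of depth less than $\Delta(x)$. Such a tile, if it is inside $Q(x,w)$, has a proportion at least $p-\epsilon$ of its nodes in $E$. Since $x-t\nu$ is within $o(w)$ of $y$, the number in the claim is at least
\[ p\,\vol(U^+\cap Q(y,w))-o(N). \]
With \eqref{volU} this proves the first statement. For the second, we must show that $(U^+\setminus U)\cap Q(y,w)$ has volume at least $cN$ when $x$ is deep. In that case $t\geq\eta w/2$.

The limit of $\theta/p$ exceeds $\frac12$. So by \eqref{volU} there is a constant $0<\beta<\min\{\eta/2,1/3\}$ such that
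\[ U_0=\{z\in U\cap Q(y,w):\ (z-y)\cdot\nu>4\beta w\} \]
has volume at least $cN$. On the other hand $U$ misses $B(x,t)$, and hence it misses the ball $B_0=B(y+(3\zeta+\beta w)\nu,\beta w)$. This ball lies in $Q(y,w)$, and $(z-y)\cdot\nu\le3\beta w$ on it.

A bounded number of translates of $B_0$ cover $Q(y,w)$. So there are a vector $v$ and a set $U_1\subseteq U_0$, of volume at least $cN$, such that $U_1+v\subseteq B_0$. Then $v\cdot\nu\le-\beta w$ and $|v|\le2\sqrt dw$. With $k=\lceil4d/(\eta\beta)\rceil$ we get $|v/k|^2\le-2t\,(v/k)\cdot\nu$, which says that $v/k\in B(-t\nu,t)$.

For $z\in U_1$ consider the points $z+jv/k$, for $0\le j\le k$. They lie in $Q(y,w)$. The first is in $U$ and the last is not, and the earliest that is not in $U$ belongs to $U^+$. So $k$ translates of $(U^+\setminus U)\cap Q(y,w)$ cover $U_1$, and this set has volume at least $\vol(U_1)/k$. \qed

\subsection{{\bf The proof of Lemma \ref{poisson}}}
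We first show that, for $i\in\cM\cup\cI$,
\begin{equation}\label{unclean}
\PP(z\text{ is not clean}\mid z\text{ is an $i$-nucleus})\le\delta_w.
\end{equation}
Being a nucleus is a decreasing event in $E_i$. An excess of $E_i$ in a given small cube is an increasing event. Given $E_i$, the remaining nodes have independent uniform types other than $i$. So the conditional probability that a type $j\ne i$ is not initially viable at a given node is also an increasing function of $E_i$. By Harris's inequality, conditioning on a nucleus makes none of these failures more likely. There are polynomially many of them, and by Hoeffding's inequality each has probability at most $\exp(-c\epsilon^{d+2}w^d)$. This gives \eqref{unclean}. In the setting of Section \ref{sec:above} the same argument applies to $\bar E_i$, because the conditional probability that $j$ \emph{is} initially viable at a node increases with $\bar E_i$.

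By the first observation in the proof of Lemma \ref{rates}, a cell with a clean $i$-nucleus contains no $j$-nucleus, for distinct $i,j\in\cM$. So a cell contains nuclei of two marginal types with probability at most $qw^{8d}\pi(\theta_i)\delta_w=o(P)$. The nuclei in the interiors of different cells are independent, and a rescaled cell has volume $P$. The convergence to independent Poisson processes follows.

It remains to check the four conditions of Definition \ref{typical}.

(1) Nodes at mutual distances at least $w$ are rough independently. So the condition fails with probability at most $(3ML)^d(3w^{11})^{dw}\delta_w^{\,w}$. This tends to $0$, since $L\le e^{CN}$ and $\delta_w^{\,w}=\exp(-w^{d+1/2})$.

(2) For $i\in\cT$ we have $L^d\pi(\theta_i)\le w^{8d}e^{-cN}\to0$, by \eqref{L} and Lemma \ref{rates}.

(3) By \eqref{L} and \eqref{unclean}, the expected number of marginal nuclei in the window that are not clean is $O(w^{8d}\delta_w)$. Let $P_0$ be the probability that a cube of side $w^6$ contains an $i$-nucleus. It is exponentially small. The interior of a cell contains $cw^{2d}$ such cubes for which these events are independent, so $P\geq cw^{2d}P_0$. The rest of the cell is covered by $O(w^{2d-2})$ such cubes, so it contains an $i$-nucleus with probability $O(P/w^2)$. The window meets $O(1/P)$ cells.

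(4) A cube of radius $L/(2M)$ contains at least $(L/w^{11d})^d$ nodes at which the events of being a clean $i$-nucleus are independent. For $i\in\cI$, each of these events has probability at least $\pi(\tau_i)/2\geq e^{cN}L^{-d}$. So the cube contains a clean $i$-nucleus with probability tending to $1$. A bounded number of such cubes cover the window. \qed

\begin{thebibliography}{BIKK}

\bibitem[BEL1]{BEL1} G.~Barmpalias, R.~Elwes and A.~Lewis-Pye. Digital morphogenesis via Schelling segregation. \emph{Nonlinearity} 31 (2018), 1593--1638.

\bibitem[BEL2]{BEL2} G.~Barmpalias, R.~Elwes and A.~Lewis-Pye. Tipping points in 1-dimensional Schelling models with switching agents. \emph{J. Stat. Phys.} 158 (2015), 806--852.

\bibitem[BEL3]{BEL3} G.~Barmpalias, R.~Elwes and A.~Lewis-Pye. Unperturbed Schelling segregation in two or three dimensions. \emph{J. Stat. Phys.} 164 (2016), 1460--1487. arXiv:1504.03809.

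\bibitem[Bo]{Bo} T.~Bohman. Discrete threshold growth dynamics are omnivorous for box neighborhoods. \emph{Trans. Amer. Math. Soc.} 351 (1999), 947--983.

\bibitem[BIKK]{BIKK} C.~Brandt, N.~Immorlica, G.~Kamath and R.~Kleinberg. An analysis of one-dimensional Schelling segregation. In \emph{Proc. 44th ACM Symposium on Theory of Computing}, 2012.

\bibitem[Bu]{Bu} H.~Busemann. A theorem on convex bodies of the Brunn--Minkowski type. \emph{Proc. Nat. Acad. Sci. USA} 35 (1949), 27--31.

\bibitem[FS]{FS} V.~Falgas-Ravry and A.~Sarkar. Bootstrap percolation in random geometric graphs. arXiv:2110.12166.

\bibitem[GG1]{GG1} J.~Gravner and D.~Griffeath. Threshold growth dynamics. \emph{Trans. Amer. Math. Soc.} 340 (1993), 837--870.

\bibitem[GG2]{GG2} J.~Gravner and D.~Griffeath. Multitype threshold growth: convergence to Poisson--Voronoi tessellations. \emph{Ann. Appl. Probab.} 7 (1997), 615--647.

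\bibitem[Gr]{Gr} G.~Grimmett. \emph{Percolation}, second edition. Springer, 1999.

\bibitem[HS]{HS} N.~Holden and S.~Sheffield. Scaling limits of the Schelling model. \emph{Probab. Theory Related Fields} 176 (2020). arXiv:1802.03346.

\bibitem[IKLZ]{IKLZ} N.~Immorlica, R.~Kleinberg, B.~Lucier and M.~Zadimoghaddam. Exponential segregation in a two-dimensional Schelling model with tolerant individuals. In \emph{Proc. 28th ACM--SIAM Symposium on Discrete Algorithms}, 2017. arXiv:1511.02537.

\bibitem[MR]{MR} M.~Meyer and S.~Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. \emph{Geom. Dedicata} 37 (1991), 327--337.

\bibitem[Mo]{Mo} S.~Morris. Contagion. \emph{Rev. Econom. Stud.} 67 (2000), 57--78.

\bibitem[OF1]{OF1} H.~Omidvar and M.~Franceschetti. Self-organized segregation on the grid. \emph{J. Stat. Phys.} 170 (2018).

\bibitem[OF2]{OF2} H.~Omidvar and M.~Franceschetti. Evolution and limiting configuration of a long-range Schelling-type spin system. arXiv:1804.00358.

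\bibitem[OF3]{OF3} H.~Omidvar and M.~Franceschetti. Improved intolerance intervals and size bounds for a Schelling-type spin system. arXiv:1811.10677.

\bibitem[Sch]{Sch} T.~C.~Schelling. Models of segregation. \emph{Amer. Econom. Rev.} 59 (1969), 488--493.

\bibitem[Yo]{Yo} H.~P.~Young. \emph{Individual Strategy and Social Structure}. Princeton University Press, 1998.

\end{thebibliography}

\end{document}
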